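\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\Sy}{\mathcal S}
\newcommand{\C}{\mathcal C}
\newcommand{\N}{\mathcal N}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rk}{rk}

\title{The reach of Shapley rigidity in multi-output prediction: thresholds and lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Biccari et al.\ showed that the four Shapley axioms, imposed on all vector-valued games, force feature attributions to be computed output by output. We study how far this rigidity theorem can be strengthened by shrinking its domain or by removing additivity. Consider predictors with $n$ features and linear heads on a shared representation of width $d$. For a generic representation, rigidity holds on this class if and only if $d\geq 2^{n-1}+1$. The same number is the exact threshold on the number of outputs from which continuity can replace additivity, when symmetry and dummy are required of every linear readout. For a well-chosen representation, polynomial width is enough. The attribution of any $m$-output game is determined on a class of width $m(n+1)$, and we prove a lower bound of $mn/17$ for $m\leq 2^n/n^3$. Moreover, every such game belongs to a class of width at most $mn^3$ on which the whole rigidity theorem holds. The domain in Neyman's local uniqueness theorem has dimension $2^n-1$ in general.
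\end{abstract}

\maketitle

\section{Introduction and motivations}

SHAP explanations \cite{LL} are usually justified by Shapley's uniqueness theorem \cite{Sh}. Biccari, Ib\'a\~nez de Opakua, Mato, Millet, Morales and Zuazua \cite{B} extended this justification to predictors $f:\R^n\to\R^m$. Their rigidity theorem states that a rule satisfying efficiency, symmetry, dummy and additivity on all $\R^m$-valued games applies the scalar Shapley value to each output separately.

The hypothesis concerns every game, whereas a trained network produces only a small space of games, even if its last layer is allowed to vary. A stronger theorem would use the axioms on that space alone. Another would dispense with additivity, the only axiom that compares different games. This paper asks when these two improvements are possible.

\medskip
\noindent\textbf{Main result (informal).}
\emph{Both improvements are governed by the number $2^{n-1}+1$. Generic representations of smaller width, and models with fewer outputs, admit rules that couple the outputs. From this number on, they do not. Nevertheless, for any given $m$-output game, of the order of $mn$ auxiliary scalar games suffice to force its attribution, and for $m\leq 2^n/n^3$ this order is optimal. A space of at most $mn^3$ scalar games suffices to force their own attributions as well.}

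\subsection{Origins of the question: uniqueness on restricted domains}

Shapley's proof expands a game in the $2^n-1$ unanimity games. Neyman \cite{N} showed that the value of a game is already determined by the axioms on the additive group generated by its subgames. This is the closest earlier result that we know. If no Harsanyi dividend of the game vanishes, that group spans the space of all games, so the dimension is not reduced. Characterizations on other domains, such as simple games \cite{Du} or convex games \cite{P}, also involve families of exponential dimension. We are not aware of earlier polynomial upper bounds for arbitrary games, or of lower bounds, on the dimension that is needed.

\subsection{Motivation from shared representations}

The nonlinear multi-output network used in \cite{B} consists of linear heads on a shared hidden layer. Each hidden unit induces a scalar game. As the heads vary, each output ranges over the span $W$ of these games, so the games of the model form the space $W^m$. Linear combinations also arise after training. A difference of logits or a composite risk index is a linear readout of the outputs, and it is natural to ask that a feature irrelevant to a readout receive no credit for it.

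\subsection{The results in context: comparison with related work}

A first line of work \textbf{replaces or drops additivity}. Young \cite{Y} replaces it by a monotonicity axiom, which again compares different games. Li, Liu, Yu and Low \cite{Li} study nonlinear scalar rules. Our Theorem \ref{thm:outputs} uses only continuity and conditions on one game at a time.

A second line \textbf{changes the game}. Koenen et al.\ \cite{K} explain the dependence between outputs through entropy games. We keep the vector-valued games of \cite{B}.

A third line describes the \textbf{linear symmetric values} on the full space of games \cite{DNW,KW,RVZ}; see \cite{Fe,Fr} for recent accounts. We use these values to construct counterexamples. Our upper bound $m(n+1)$ combines the potential of Hart and Mas-Colell \cite{HM} with Myerson's balanced contributions identity \cite{M}.

\subsection{Contributions of the paper}
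\begin{itemize}
\item[(C1)] We find the exact width at which a generic representation becomes rigid (Theorem \ref{thm:threshold}).
\item[(C2)] We find the exact number of outputs at which additivity becomes redundant. Below it, we construct joint-output rules that are almost as stable as SHAP (Theorem \ref{thm:outputs}).
\item[(C3)] We determine the width needed to force the attribution of a generic game, within an additive $1$ for one output and within a constant factor for up to $2^n/n^3$ outputs (Theorem \ref{thm:kappa}).
\item[(C4)] We embed every game in a rigid class of polynomial width (Theorem \ref{thm:rho}).
\end{itemize}

\subsection{Organization of the paper}

Section \ref{sec:main} states the results and outlines the arguments. Section \ref{sec:examples} gives two illustrations, and Section \ref{sec:conclusions} lists what remains open. Complete proofs are in Appendices \ref{app:A} and \ref{app:B}.

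\section{Shapley rigidity on classes of models}\label{sec:main}

\subsection{Scalar games and the Shapley value}

Throughout, $n\geq2$. Let $\F$ be the space of real functions on the subsets of $[n]=\{1,\dots,n\}$, and let $\G=\{w\in\F:w(\varnothing)=0\}$ be the space of games. The transposition $\tau_{ij}$ acts on $\F$ by exchanging two players, and on $\R^n$ by exchanging two coordinates. Set
\[
\D_i=\{w: w(S\cup\{i\})=w(S)\text{ for all }S\},\qquad \Sy_{ij}=\{w:\tau_{ij}w=w\}\quad(i\neq j).
\]
These are the functions in which $i$ is a dummy, and in which $i,j$ are symmetric. When working inside $\G$, we use the same symbols for their intersections with $\G$.

Every game has a unique expansion $w=\sum_{T\neq\varnothing}c_T(w)u_T$ in the unanimity games $u_T(S)=\mathbf 1_{T\subseteq S}$. The coefficients $c_T(w)$ are its dividends. A game lies in $\D_i$ exactly when $c_T(w)=0$ for all $T\ni i$, and in $\Sy_{ij}$ exactly when its dividends are invariant under $\tau_{ij}$. The Shapley value is $\phi_i(w)=\sum_{T\ni i}c_T(w)/|T|$. We shall also use
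\begin{equation}\label{eq:Q}
Q_i(w)=\frac{w([n])}{n}-\phi_i(w),\qquad g_{s,i}=\sum_{|T|=s,\ i\notin T}u_T\quad(1\leq s\leq n-1).
\end{equation}
The linear map $Q:\G\to\R^n$ is not zero, its coordinates sum to zero, and $Q_i=Q_j$ on $\Sy_{ij}$. In the game $g_{s,i}$, player $i$ is a dummy and all other players are symmetric.

\subsection{Shapley operators on a class of vector-valued games}

We write an $\R^m$-valued game as $v=(v^1,\dots,v^m)\in\G^m$ and put $W(v)=\spn\{v^1,\dots,v^m\}$. For an allocation $\psi\in(\R^m)^n$, the vector $\psi_i\in\R^m$ is the share of player $i$, and $\psi^k\in\R^n$ is the attribution of output $k$. A rule $\Psi$ is \emph{component-wise} if each $\Psi^k(v)$ depends only on $v^k$. The rule characterized in \cite{B} is $\Phi^k(v)=\phi(v^k)$. As in \cite{B}, additivity means linearity over $\R$.

\begin{definition}
Let $W\subseteq\G$ be a linear subspace. We call $\dim W$ the \textbf{width} of the class $W^m$. A \textbf{Shapley operator on $W^m$} is a linear map $\Psi:W^m\to(\R^m)^n$ such that, for all $v\in W^m$:
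\begin{itemize}
\item[(i)] $\sum_i\Psi_i(v)=v([n])$ (efficiency);
\item[(ii)] $\Psi_i(v)=\Psi_j(v)$ if $v\in\Sy_{ij}^m$ (symmetry);
\item[(iii)] $\Psi_i(v)=0$ if $v\in\D_i^m$ (dummy).
\end{itemize}
\end{definition}

\begin{definition}
A \textbf{deviation} on $W$ is a linear map $L:W\to\R^n$ such that
\[
\sum_iL_i=0\text{ on }W,\qquad L_i=L_j\text{ on }W\cap\Sy_{ij},\qquad L_i=0\text{ on }W\cap\D_i.
\]
The deviations form a space $\N(W)$. We call $W$ \textbf{rigid} if $\N(W)=\{0\}$. We say that $W$ \textbf{determines} $v\in\G^m$ if $W(v)\subseteq W$ and every deviation on $W$ vanishes on $W(v)$.
\end{definition}

\begin{lemma}\label{lem:reduction}
The Shapley operators on $W^m$ are exactly the maps
\[
\Psi^k(v)=\phi(v^k)+\sum_{l=1}^mL^{kl}(v^l),\qquad L^{kl}\in\N(W).
\]
In particular, $W$ determines $v\in W^m$ if and only if all of them equal $\Phi$ at $v$. For $m\geq2$, all of them are component-wise if and only if $W$ is rigid.
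\end{lemma}

\begin{proof}
Every linear map has this form for some linear maps $L^{kl}:W\to\R^n$. Applying the axioms to games with a single nonzero coordinate shows that each $L^{kl}$ is a deviation. The converse follows by substitution. For the last two statements, take one $L^{kl}$ to be an arbitrary deviation and the others to be zero, with $k\neq l$ for the last one.
\end{proof}

In this language, the theorem of \cite{B} says that $\G$ is rigid.

\subsection{The threshold for generic representations}

A property holds \emph{generically} if it holds outside a closed semialgebraic set of lower dimension. It then holds on a dense open set of full measure.

\begin{theorem}[Exact threshold for rigidity]\label{thm:threshold}
Let $d\geq1$. For generic $h\in\G^d$, the space $W(h)$ is rigid if and only if $d\geq2^{n-1}+1$.
\end{theorem}

\begin{proof}[Proof sketch]
Up to width $2^{n-1}$, a generic class contains no nonzero game with a dummy, and $Q$ is a deviation. The games symmetric in three given players also have codimension $2^{n-1}$. This allows us to extend any deviation on a wider class to a symmetric linear map on all of $\G$. Such maps have $n-1$ parameters, and one further game eliminates all of them. The full proof is in Appendix \ref{app:A}.
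\end{proof}

\subsection{Rigidity without additivity}

For $a\in\R^m$, the \emph{readout} $\langle a,v\rangle$ is the scalar game $\sum_ka_kv^k$.

\begin{definition}
An allocation $\psi$ is \textbf{readout-fair} for $v\in\G^m$ if $\sum_i\psi_i=v([n])$ and, for every $a\in\R^m$,
\[
\langle a,v\rangle\in\Sy_{ij}\ \Rightarrow\ \langle a,\psi_i\rangle=\langle a,\psi_j\rangle,\qquad
\langle a,v\rangle\in\D_i\ \Rightarrow\ \langle a,\psi_i\rangle=0 .
\]
A rule $\Psi:\G^m\to(\R^m)^n$, not necessarily linear, is readout-fair if $\Psi(v)$ is readout-fair for every $v$.
\end{definition}

This asks for symmetry and dummy output by output, in every basis of $\R^m$. It implies the symmetry and dummy axioms of \cite{B}, and $\Phi$ satisfies it. We use the norms of \cite{B},
\[
\|\psi\|_{\mathcal A,\infty}=\max_i\|\psi_i\|_\infty,\qquad \|v\|_{\Delta,\infty}=\max_{i,S}\|v(S\cup\{i\})-v(S)\|_\infty .
\]
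For these norms $\Phi$ is $1$-Lipschitz, being an average of marginal contributions.

\begin{theorem}[Exact number of outputs that makes additivity redundant]\label{thm:outputs}
\leavevmode
\begin{itemize}
\item[(i)] If $m\geq2^{n-1}+1$, then $\Phi$ is the only continuous readout-fair rule on $\G^m$.
\item[(ii)] If $2\leq m\leq2^{n-1}$, then for every $\varepsilon>0$ there is a readout-fair rule $\Psi$ that is not component-wise and satisfies
\[
\|\Psi(u)-\Psi(v)\|_{\mathcal A,\infty}\leq(1+\varepsilon)\|u-v\|_{\Delta,\infty}\qquad\text{for all }u,v\in\G^m.
\]
\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch]
Readout-fair allocations for $v$ correspond to deviations on $W(v)$, so (i) follows from Theorem \ref{thm:threshold} by density. For (ii), we move $\Phi$ towards equal division, as in Joosten's egalitarian Shapley values \cite{J}. The size of the move measures how far the readouts are from having a dummy. The full proof is in Appendix \ref{app:A}.
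\end{proof}

\subsection{The width needed for a given game}

We now fix the game and choose the class around it. Define
\[
\kappa(v)=\min\{\dim W: W\text{ determines }v\},\qquad
\rho(v)=\min\{\dim W: W\supseteq W(v),\ W\text{ rigid}\}.
\]
Then $\kappa(v)\leq\rho(v)\leq2^n-1$. For a generic game, the last bound is the one provided by \cite{Sh,N,B}.

\begin{theorem}[Width needed to force one attribution]\label{thm:kappa}
Let $m\geq1$.
\begin{itemize}
\item[(i)] Every $v\in\G^m$ satisfies $\kappa(v)\leq m(n+1)$.
\item[(ii)] A generic $v\in\G^m$ satisfies $\kappa(v)\geq n$. So does the scalar game $u_{[1]}+u_{[2]}+\dots+u_{[n]}$.
\item[(iii)] If $m\leq2^n/n^3$, a generic $v\in\G^m$ satisfies $\kappa(v)>mn/17$.
\end{itemize}
\end{theorem}

Thus, in the range of (iii), sharing auxiliary games between outputs saves at most a constant factor. The auxiliary games may depend on $v$ in any way.

\begin{proof}[Proof sketch]
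For (i), take the potential of each output and its $n$ marginal games. For (ii), there are $n$ independent linear rules satisfying symmetry and dummy, and on a class of smaller width some combination of them is a deviation. For (iii), record which vectors of $W$ are required to have a dummy or a symmetric pair. Imposing these requirements one player at a time shows that the games $v$ served by one such record lie in a space of dimension at most $16\cdot2^n\dim W/n$. The records have too few parameters to make up the difference. The full proof is in Appendix \ref{app:A}.
\end{proof}

The argument for (i) does not determine the attributions of the auxiliary games. Repeating it for them creates new games at each round. A different construction closes up.

\begin{theorem}[Rigid classes of polynomial width]\label{thm:rho}
Every $v\in\G^m$ satisfies
\[
\rho(v)\leq m\,n(n-1)(n-2)+n(n-1)+1\leq mn^3 .
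\]
\end{theorem}

\begin{proof}[Proof sketch]
We split off a rigid space of dimension $n(n-1)+1$. The rest of each output is a sum of at most $2(n-2)$ eigenvectors of operators $\Lambda_i=\sum_{j\neq i}(I-\tau_{ij})$. Each of these is placed in a space of dimension at most $\binom n2$, on which symmetry forces a deviation to preserve the eigenvalue equation. The eigenvalue does not occur in $\R^n$, so the deviation vanishes. The full proof is in Appendix \ref{app:B}.
\end{proof}

\subsection{Consequences for ML models}

Fix a background distribution and an input $x$. The SHAP game of a predictor $f$ is $v_f(S)=\mathbb E[f(X)\mid X_S=x_S]-\mathbb E[f(X)]$. If $H:\R^n\to\R^d$ is a shared representation, the predictors $f=B_0+B^\top H$ with $B\in\R^{d\times m}$ produce exactly the class $W(v_H)^m$. Every class arises in this way: for the uniform distribution on $\{-1,1\}^n$ and $x=(1,\dots,1)$, the monomial $\prod_{i\in T}X_i$ produces $u_T$.

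By Theorem \ref{thm:threshold}, the axioms imposed on the heads of a generic representation of polynomial width do not exclude joint-output attribution when $n$ is large. By Theorem \ref{thm:rho}, applied to $v_H$, they do exclude it once $W(v_H)$ is suitably enlarged to width at most $dn^3$.

\section{Illustrative examples}\label{sec:examples}

\subsection{Linear models with correlated inputs}

Rigidity can fail in the Gaussian linear setting of \cite[Appendix B]{B}. Let $X_1,X_2$ be jointly Gaussian, centered, with unit variances and correlation $\gamma\in(0,1)$, and let $x=(1,1)$. The predictor $b_1X_1+b_2X_2$ has the game
\[
w_b(\{1\})=b_1+\gamma b_2,\qquad w_b(\{2\})=\gamma b_1+b_2,\qquad w_b(\{1,2\})=b_1+b_2 .
\]
Feature $1$ is a dummy only if $b_1+\gamma b_2=(1-\gamma)b_1=0$, that is, $b=0$. The same holds for feature $2$. Hence
\[
Q(w_b)=\tfrac12(1-\gamma)(b_1-b_2)\,(-1,1)
\]
is a nonzero deviation. The rule $\Psi^1(v)=\phi(v^1)+Q(v^2)$, $\Psi^2(v)=\phi(v^2)$ couples the outputs. It satisfies all four axioms on the games of all two-output linear predictors at $x$.

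\subsection{Orders of magnitude}

The dataset in \cite{B} has $n=75$ inputs before pruning and $m=3$ outputs. For a generic game of this size, our results give the following widths.

\begin{center}
\begin{tabular}{|l|c|}\hline
Smallest class that determines the game & between $75$ and $228$\\ \hline
Smallest rigid class containing the game & at most $1\,221\,001$\\ \hline
Smallest width at which a generic class is rigid & $2^{74}+1$\\ \hline
Span of the subgames, as in \cite{N} & $2^{75}-1$\\ \hline
\end{tabular}
\end{center}

\section{Conclusions and open problems}\label{sec:conclusions}

The rigidity theorem of \cite{B} extends to generic model classes exactly from width $2^{n-1}+1$, and to continuous readout-fair rules exactly from $2^{n-1}+1$ outputs. Around any given game, it also holds on a tailored class of polynomial width. Our bounds count dimensions and do not give fast algorithms for SHAP. Three questions are not settled here.
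\begin{itemize}
\item[1.] \textbf{The smallest rigid class.} For a generic scalar game we only know $n\leq\rho(v)\leq n^3$. What is the correct exponent?
\item[2.] \textbf{Exact constants.} For a generic scalar game, $\kappa(v)$ is $n$ or $n+1$, and we have not decided which. The constant $1/17$ has not been optimized.
\item[3.] \textbf{Anonymity.} We used the equal-treatment form of symmetry, as in \cite{B}. Invariance under relabelling of the players is stronger, and our proof of Theorem \ref{thm:kappa}(iii) does not cover it.
\end{itemize}

\appendix

\section{Proofs of the thresholds and lower bounds}\label{app:A}

For distinct $i,j,k$, put $\Sy_{ijk}=\Sy_{ij}\cap\Sy_{jk}\cap\Sy_{ik}$. In $\F$, the spaces $\D_i$, $\Sy_{ij}$ and $\Sy_{ijk}$ have dimensions $2^{n-1}$, $3\cdot2^{n-2}$ and $4\cdot2^{n-3}$. They contain the constants, so their codimensions are the same in $\G$ as in $\F$:
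\begin{equation}\label{eq:codim}
\operatorname{codim}\D_i=2^{n-1},\qquad\operatorname{codim}\Sy_{ij}=2^{n-2},\qquad\operatorname{codim}\Sy_{ijk}=2^{n-1}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Write $W=W(h)$. If $d\leq2^{n-1}$, then generically $h^1,\dots,h^d$ are independent modulo each $\D_i$, and $Q(h^1)\neq0$. Thus $W\cap\D_i=\{0\}$ for all $i$, and $Q$ is a nonzero deviation on $W$.

Now let $d\geq2^{n-1}+1$. By \eqref{eq:codim}, generically
\begin{equation}\label{eq:transversal}
W+\Sy_{ij}=\G\quad\text{for all pairs},\qquad W+\Sy_{ijk}=\G\quad\text{for all triples}.
\end{equation}
Assume \eqref{eq:transversal} and let $L\in\N(W)$.

\medskip\noindent\textit{Step 1: extension to all games.}
For $i\neq j$, define a linear form on $\G$ by
\[
\lambda_{ij}(w+z)=L_i(w)-L_j(w),\qquad w\in W,\ z\in\Sy_{ij}.
\]
It is well defined because $L_i=L_j$ on $W\cap\Sy_{ij}$. We have $\lambda_{ji}=-\lambda_{ij}$, and we put $\lambda_{ii}=0$. For distinct $i,j,k$, the form $\lambda_{ij}+\lambda_{jk}+\lambda_{ki}$ vanishes on $W$ and on $\Sy_{ijk}$, hence on $\G$. Therefore the forms $\widetilde L_i=\frac1n\sum_j\lambda_{ij}$ satisfy
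\[
\widetilde L_i|_W=L_i,\qquad\sum_i\widetilde L_i=0,\qquad\widetilde L_i-\widetilde L_j=\lambda_{ij}.
\]
In particular $\widetilde L_i=\widetilde L_j$ on all of $\Sy_{ij}$.

\medskip\noindent\textit{Step 2: the form of the extension.}
This is the known description of linear symmetric values \cite{RVZ,Fe}, which we rederive. The vector $\widetilde L(u_T)$ is constant on $T$, constant on the complement of $T$, and has sum zero. So it vanishes for $T=[n]$, and otherwise $\widetilde L_i(u_T)=b_T(\mathbf 1_{i\in T}-|T|/n)$ for some $b_T\in\R$. For distinct $i,j\notin K$, the game $u_{K\cup\{i\}}+u_{K\cup\{j\}}$ lies in $\Sy_{ij}$, which gives $b_{K\cup\{i\}}=b_{K\cup\{j\}}$. Thus $b_T$ depends only on $|T|$. Hence $\widetilde L=L^b$ for some $b\in\R^{n-1}$, where
\[
L^b_i(w)=\sum_{s=1}^{n-1}b_s\sum_{|T|=s}c_T(w)\Big(\mathbf 1_{i\in T}-\frac sn\Big).
\]

\medskip\noindent\textit{Step 3: the dummy axiom.}
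Let $\D_i^\circ$ be the space of linear forms on $\G$ that vanish on $\D_i$. Since $L_i$ vanishes on $W\cap\D_i$, it is the restriction to $W$ of some $\theta_i\in\D_i^\circ$. So $(b,\theta_1,\dots,\theta_{n-1})$ lies in the kernel of the linear map
\[
M_h:\R^{n-1}\times\prod_{i=1}^{n-1}\D_i^\circ\to\R^{(n-1)\times d},\qquad
M_h(b,\theta)=\big(L_i^b(h^a)-\theta_i(h^a)\big)_{i,a}.
\]
It remains to show that $M_h$ is injective for generic $h$. Its entries are linear in $h$, so it suffices to find one $h$ for which it is injective.

Take $h^s=g_{s,s}$ for $1\leq s\leq n-1$. Fix $i\leq n-1$. Each $h^s$ with $s\neq i$ has dividends only on sets of size $s$, and has a nonzero dividend on some set containing $i$. These $n-2$ games are therefore independent modulo $\D_i$. There are $d-(n-1)\geq2^{n-1}-(n-2)$ games left to choose. By \eqref{eq:codim}, a generic choice gives $W(h)+\D_i=\G$ for all $i\leq n-1$ simultaneously.

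Suppose $M_h(b,\theta)=0$ for this $h$. Since $h^i\in\D_i$, the entry $(i,i)$ equals $-b_i\frac in\binom{n-1}{i}$. Hence $b=0$. Then $\theta_i$ vanishes on $W(h)+\D_i=\G$, so $\theta=0$.
\end{proof}

\begin{lemma}\label{lem:readout}
An allocation $\psi$ is readout-fair for $v$ if and only if there is $L\in\N(W(v))$ with $\psi^k=\phi(v^k)+L(v^k)$ for all $k$.
\end{lemma}

\begin{proof}
Let $\psi$ be readout-fair and set $L_i(\langle a,v\rangle)=\langle a,\psi_i\rangle-\phi_i(\langle a,v\rangle)$. If $\langle a,v\rangle=0$, all players are dummies in this readout, so the right side is zero. Hence $L$ is a well-defined linear map on $W(v)$. The three conditions on $\psi$ are the three conditions defining a deviation. The converse follows by substitution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:outputs}]
(i) By Theorem \ref{thm:threshold} and Lemma \ref{lem:readout}, a readout-fair rule agrees with $\Phi$ on a dense subset of $\G^m$. If it is continuous, it agrees with $\Phi$ everywhere.

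(ii) We omit the subscripts of the two norms and apply $Q$ to each output. Telescoping gives $\|v([n])\|_\infty\leq n\|v\|$, so $\|Q(v)\|\leq2\|v\|$. Define
\[
\sigma(v)=\min_{i}\ \min_{\|a\|_1=1}\ \max_S\big|\langle a,v(S\cup\{i\})-v(S)\rangle\big|.
\]
This function is $1$-Lipschitz, and $0\leq\sigma(v)\leq\|v\|$. It vanishes exactly when $\langle a,v\rangle$ has a dummy for some $a\neq0$. Write $\bar v=v/\|v\|$, with $\bar0=0$, and put
\[
\Psi(v)=\Phi(v)+\frac\varepsilon6\,\sigma(v)\,Q(\bar v).
\]
The added term sums to zero over the players and respects the symmetries of every readout. It vanishes if a readout with $a\neq0$ has a dummy. Hence $\Psi$ is readout-fair. Since $\|v\|\,\|\bar u-\bar v\|\leq2\|u-v\|$ in any normed space,
\[
\|\sigma(u)Q(\bar u)-\sigma(v)Q(\bar v)\|\leq2|\sigma(u)-\sigma(v)|+2\|v\|\,\|\bar u-\bar v\|\leq6\|u-v\|.
\]
This proves the Lipschitz bound.

Since $m\leq2^{n-1}$, a generic $v$ has $\sigma(v)>0$ and $Q(v^1)\neq0$, so $\Psi^1(v)\neq\phi(v^1)$. The game $v'=(v^1,0,\dots,0)$ has the same first output. It has $\sigma(v')=0$ because $m\geq2$, so $\Psi^1(v')=\phi(v^1)$. Thus $\Psi$ is not component-wise.
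\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kappa}(i) and (ii)]
(i) For a scalar game $w$, define
\[
p=\sum_{T\neq\varnothing}\frac{c_T(w)}{|T|}u_T,\qquad q_i=\sum_{T\ni i}\frac{c_T(w)}{|T|}u_T .
\]
Here $p$ is the potential of \cite{HM}. We have $\sum_iq_i=w$ and $q_i-p\in\D_i$. For $i\neq j$ we also have $q_i+q_j-p\in\Sy_{ij}$, because its dividends vanish on all sets containing exactly one of $i,j$. Let $L$ be a deviation on any space containing $p,q_1,\dots,q_n$. Then
\[
L_i(q_j)=L_i(q_i+q_j-p)=L_j(q_i+q_j-p)=L_j(q_i),
\]
which is a balanced contributions identity. Therefore
\[
L_i(w)=\sum_jL_i(q_j)=\sum_jL_j(q_i)=0 .
\]
The span of these $n+1$ games, taken for each of the $m$ outputs, determines $v$.

(ii) For $s\in[n]$, let $R^s_i(w)=\sum_{T\ni i,\,|T|=s}c_T(w)$. Then $R_i^s=R_j^s$ on $\Sy_{ij}$ and $R^s_i=0$ on $\D_i$. If $\dim W<n$, the $n$ linear forms $\sum_iR_i^s$ are dependent on $W$. So $\sum_sb_sR^s$ is a deviation on $W$ for some $b\neq0$. If $W$ determines $v$, it follows that the vectors $R^1(v^1),\dots,R^n(v^1)\in\R^n$ are dependent. For $v^1=\sum_su_{[s]}$ they are the indicator vectors of $[1],\dots,[n]$, which are independent. Their determinant is thus a nonzero polynomial in $v^1$, and both claims follow.
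\end{proof}

For part (iii), identify $\F$ with $(\R^2)^{\otimes n}$, with one factor for each player. For a $2\times2$ matrix $A$, let $A_i$ denote its action on the $i$-th factor. Let $X$ and $Z$ be the matrices given by
\[
(X_if)(S)=f(S\,\triangle\,\{i\}),\qquad (Z_if)(S)=(-1)^{|S\cap\{i\}|}f(S).
\]
They satisfy $X^2=Z^2=I$ and $XZ=-ZX$. In the rest of this appendix we work in $\F$ and write $\Sy_{kk}=\D_k$.

A \emph{pattern} of width $r$ consists of vectors $y_{k\alpha}\in\R^r$ and labels $\ell(k,\alpha)\in[n]$, for $k\in[n]$ and $\alpha\in[r]$. Put $Y_k=\spn\{y_{k\alpha}:\alpha\in[r]\}$. Let $\C$ be the space of linear maps $F:\R^r\to\F$ such that
\begin{equation}\label{eq:pattern}
F(y_{k\alpha})\in\Sy_{k,\ell(k,\alpha)}
\end{equation}
for all $k,\alpha$. For a subspace $U\subseteq\R^r$, let $\rk(U)=\dim\{F|_U:F\in\C\}$. This quantity is monotone in $U$, and $\rk(U+U')\leq\rk(U)+\rk(U')$.

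\begin{lemma}\label{lem:rank}
Every pattern of width $r$ satisfies $\sum_{k=1}^n\rk(Y_k)\leq8r2^n$.
\end{lemma}

\begin{proof}
Let $\Gamma_t=\{I,Z_t,X_t,Z_tX_t\}$. We first show that, for any $t,l\in[n]$,
\begin{equation}\label{eq:four}
Af\in\Sy_{tl}\text{ for all }A\in\Gamma_t\quad\Longrightarrow\quad f=0 .
\end{equation}
For $l=t$, the conditions $f,Z_tf\in\D_t$ already force $f=0$. For $l\neq t$, the conditions $f,Z_tf\in\Sy_{tl}$ force $f$ to vanish on the sets containing exactly one of $t,l$. The same argument applied to $X_tf$ shows that $f$ vanishes on the other sets.

Let $Y_k^-$ and $Y_k^+$ be the spans of the $y_{k\alpha}$ with $\ell(k,\alpha)\leq k$ and $\ell(k,\alpha)\geq k$, respectively. Let $\C_t$ be the space of linear maps $\R^r\to\F$ that satisfy \eqref{eq:pattern} whenever $\ell(k,\alpha)\leq k\leq t$. Then
\[
\C\subseteq\C_n\subseteq\dots\subseteq\C_0,\qquad\dim\C_0=r2^n .
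\]
Put $\delta_t=\dim\C_{t-1}-\dim\C_t$. The conditions defining $\C_{t-1}$ do not involve player $t$. Hence, for $A\in\Gamma_t$, the map $F\mapsto AF$ is an automorphism of $\C_{t-1}$. It follows that
\[
\{F\in\C_{t-1}:AF\in\C_t\text{ for all }A\in\Gamma_t\}
\]
has codimension at most $4\delta_t$ in $\C_{t-1}$. By \eqref{eq:four}, its elements vanish on $Y_t^-$. Restriction to $Y_t^-$ therefore has rank at most $4\delta_t$ on $\C_{t-1}$, and so also on $\C$. Summing over $t$ gives $\sum_t\rk(Y_t^-)\leq4r2^n$. Reversing the order of the players gives the same bound for the spaces $Y_t^+$. Since $Y_t=Y_t^-+Y_t^+$, the lemma follows.
\end{proof}

We use three standard facts on semialgebraic sets \cite[Chapters 2 and 9]{BCR}. A projection of such a set is semialgebraic, of no larger dimension. Its closure is semialgebraic, of the same dimension. A semialgebraic subset of $\R^p\times\R^q$ whose fibers over $\R^p$ all have dimension at most $k$ has dimension at most $p+k$.

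\begin{proof}[Proof of Theorem \ref{thm:kappa}(iii)]
\textit{Step 1: a determining space gives a pattern.}
Suppose that $W$ determines $v$ and $\dim W=r$. Put $W_k=\sum_{l=1}^n(W\cap\Sy_{kl})$. Let $k\neq k'$, and let $\theta$ be a linear form on $W$ that vanishes on $W_k+W_{k'}$. Define $L_k=\theta$, $L_{k'}=-\theta$, and $L_i=0$ for the other players. This is a deviation, because $L$ vanishes on every game to which a dummy or symmetry condition involving $k$ or $k'$ applies. So $\theta$ vanishes on $W(v)$. As $\theta$ was arbitrary,
\[
W(v)\subseteq W_k+W_{k'}\qquad\text{for all }k\neq k'.
\]
Each $W_k$ is spanned by $r$ vectors, possibly zero, each lying in some $W\cap\Sy_{kl}$. Pull these vectors and $v^1,\dots,v^m$ back by an isomorphism $F:\R^r\to W$. We obtain a pattern with $F\in\C$, and vectors $z^1,\dots,z^m\in\R^r$ with $F(z^a)=v^a$, such that
\begin{equation}\label{eq:marked}
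z^1,\dots,z^m\in Y_k+Y_{k'}\qquad\text{for all }k\neq k'.
\end{equation}

\medskip\noindent\textit{Step 2: one pattern serves few games.}
Fix any pattern of width $r$ and any vectors $z^a$ satisfying \eqref{eq:marked}. By Lemma \ref{lem:rank}, the two smallest of the numbers $\rk(Y_k)$ have sum at most $16r2^n/n$. Hence the linear space
\[
\{(F(z^1),\dots,F(z^m)):F\in\C\}\subseteq\F^m
\]
has dimension at most $16r2^n/n$.

\medskip\noindent\textit{Step 3: counting parameters.}
There are finitely many choices of labels, and the vectors $y_{k\alpha},z^a$ have $nr^2+mr$ real coordinates. Conditions \eqref{eq:pattern} and \eqref{eq:marked} are semialgebraic. The games determined by some space of dimension $r$ therefore lie in a closed semialgebraic set of dimension at most
\[
nr^2+mr+16r2^n/n .
\]
The assumption $1\leq m\leq2^n/n^3$ implies $n\geq10$. For $r\leq mn/17$, the last expression is at most
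\[
m2^n\Big(\frac1{289}+\frac1{17n^2}+\frac{16}{17}\Big)<0.95\,m2^n<m(2^n-1)=\dim\G^m .
\]
Taking the union over these finitely many values of $r$ completes the proof.
\end{proof}

\section{The construction of small rigid classes}\label{app:B}

This appendix proves Theorem \ref{thm:rho}. A deviation restricts to a deviation on every subspace, so \emph{a sum of rigid spaces is rigid}. It is therefore enough to split a game into pieces that lie in small rigid spaces.

Call $w=(w_1,\dots,w_n)\in\F^n$ a \emph{star} if $w_i+w_j\in\Sy_{ij}$ for all $i\neq j$. Call it \emph{balanced} if, in addition, $\sum_iw_i=0$. We give $\F$ its standard inner product and keep the notation $A_i$, $X$, $Z$ of Appendix \ref{app:A}.

\subsection{Existence of balanced stars}

\begin{lemma}\label{lem:stars}
Every $f\in\F$ can be written as $f=w_1+w_2'$, where $w$ and $w'$ are balanced stars.
\end{lemma}

\begin{proof}
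Let $A$ be a traceless $2\times2$ matrix. The operator $A\otimes I+I\otimes A$ commutes with the exchange of the two factors. It acts on the line of antisymmetric tensors as multiplication by $\operatorname{tr}A=0$. So its range consists of symmetric tensors, and $(A_1g,\dots,A_ng)$ is a star for every $g\in\F$.

Let $U_k$ be the space of $k$-th entries of balanced stars, and let $y\perp U_k$. On the space of all stars, the form $w\mapsto\langle y,w_k\rangle$ vanishes on the kernel of $w\mapsto\sum_iw_i$. Hence it equals $\langle z,\sum_iw_i\rangle$ for some $z\in\F$. Write $\widehat A=\sum_iA_i$. Testing on the stars $(A_i^\top g)_i$ gives
\[
A_ky=\widehat Az\qquad\text{for all traceless }A .
\]
Let $A,B$ be traceless. Applying the identity $[\widehat A,\widehat B]=\widehat{[A,B]}$ to $z$, we get $\widehat AB_ky-\widehat BA_ky=[A,B]_ky$. In terms of $A'=\widehat A-A_k$, which commutes with all operators on the $k$-th factor, this reads
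\begin{equation}\label{eq:commute}
B_kA'y=A_kB'y .
\end{equation}
Taking $B=Z$ gives $A'y=Z_kA_kZ'y$ for all traceless $A$. Substituting this into both sides of \eqref{eq:commute} gives $(BZA)_kZ'y=(AZB)_kZ'y$. For $A=X$ and $B=XZ$, we have $BZA=I$ and $AZB=-I$. Thus $Z'y=0$, and then $A'y=0$. We have shown that $A_ky=\widehat Ay$ for all traceless $A$.

If now $y\perp U_1+U_2$, then $A_1y=A_2y$ for $A=X,Z,XZ$. Consequently,
\[
X_1Z_1y=X_1Z_2y=Z_2X_1y=Z_2X_2y=-X_2Z_2y=-X_1Z_1y .
\]
So $y=0$, and $U_1+U_2=\F$.
\end{proof}

\subsection{Rigidity from an eigenvalue equation}

For distinct $i,j,l$, the identity
\begin{equation}\label{eq:alt}
(I-\tau_{jl})(I-\tau_{ij}-\tau_{il})=0
\end{equation}
holds on $\F$ and on $\R^n$. Indeed, the left side is the signed sum of the six permutations of $\{i,j,l\}$. It annihilates every vector fixed by one of the three transpositions, and each standard basis vector of $\F$ or $\R^n$ is such a vector.

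For a star $w$, put $a_{ij}=(I-\tau_{ij})w_i$ for $i\neq j$. Then, for distinct indices,
\begin{equation}\label{eq:relations}
a_{ij}=-a_{ji},\qquad 2w_i-a_{ij}\in\Sy_{ij},\qquad w_i-a_{ij}-a_{il}\in\Sy_{jl}.
\end{equation}
The first relation is the definition of a star. The second holds because $2w_i-a_{ij}=(I+\tau_{ij})w_i$. The third is \eqref{eq:alt} applied to $w_i$. Recall that $\Lambda_i=\sum_{j\neq i}(I-\tau_{ij})$, so $\Lambda_iw_i=\sum_{j\neq i}a_{ij}$.

\begin{lemma}\label{lem:invariant}
If $w$ is a balanced star, then so is $Kw=(\Lambda_1w_1,\dots,\Lambda_nw_n)$.
\end{lemma}

\begin{proof}
The entries of $Kw$ sum to zero because $a_{ij}=-a_{ji}$. Modulo $\Sy_{jl}$, the relations \eqref{eq:relations} give
\[
\Lambda_jw_j+\Lambda_lw_l=-\sum_{i\neq j,l}(a_{ij}+a_{il})\equiv-\sum_{i\neq j,l}w_i=w_j+w_l\equiv0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:eigen}
Let $w\in\G^n$ be a star with $Kw=\lambda w$ and $\lambda\notin\{0,1,n\}$. Then $W=\spn\{a_{ij}:i<j\}$ contains every $w_i$ and is rigid.
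\end{lemma}

\begin{proof}
The first claim follows from $\lambda w_i=\sum_{j\neq i}a_{ij}$. Let $L\in\N(W)$, and note that $L$ maps $W\cap\Sy_{ij}$ to vectors fixed by $\tau_{ij}$. Define vectors in $\R^n$ by
\[
x_i=L(w_i),\qquad\eta_{ij}=L(a_{ij})-(I-\tau_{ij})x_i .
\]
We write $\eta_{ij}(l)$ for the $l$-th coordinate. We claim that $\eta_{ij}=0$.

The vector $x_i+x_j$ is fixed by $\tau_{ij}$, so $\eta_{ij}=-\eta_{ji}$. The vector
\[
L(2w_i-a_{ij})=(I+\tau_{ij})x_i-\eta_{ij}
\]
is fixed by $\tau_{ij}$, so $\eta_{ij}(i)=\eta_{ij}(j)$. Finally, the vector
\[
L(w_i-a_{ij}-a_{il})=(\tau_{ij}+\tau_{il}-I)x_i-\eta_{ij}-\eta_{il}
\]
is fixed by $\tau_{jl}$. By \eqref{eq:alt} on $\R^n$, so is $\eta_{ij}+\eta_{il}$. This means that
\[
\eta_{ij}(l)-\eta_{ij}(j)=\eta_{il}(j)-\eta_{il}(l).
\]
Hence the array $t_{ijl}=\eta_{ij}(l)-\eta_{ij}(j)$, defined for distinct indices, is antisymmetric in its first two indices and symmetric in its last two. As in the classical uniqueness proof for the Levi-Civita connection, such an array vanishes:
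\[
t_{ijl}=-t_{jil}=-t_{jli}=t_{lji}=t_{lij}=-t_{ilj}=-t_{ijl}.
\]
So $\eta_{ij}$ is a constant vector. Its coordinates sum to zero, which proves the claim.

Summing the identities $L(a_{ij})=(I-\tau_{ij})x_i$ over $j$ gives $\lambda x_i=\Lambda_ix_i$. On $\R^n$, the operator $\Lambda_i$ is the Laplacian of the graph joining $i$ to every other vertex, whose eigenvalues lie in $\{0,1,n\}$. Therefore $x_i=0$ for all $i$. Then $L(a_{ij})=0$ for all $i\neq j$, and $L=0$.
\end{proof}

\subsection{Assembling the rigid class}

Let $V_s$ be the irreducible real representation of the symmetric group indexed by the partition $(n-s,s)$, for $0\leq s\leq n/2$. We use two classical facts.
\begin{itemize}
\item[(a)] The permutation representation on the $k$-subsets of $[n]$ is $\bigoplus_{s=0}^{\min(k,n-k)}V_s$ (Young's rule, see \cite{Sa}).
\item[(b)] On an irreducible representation, the eigenvalues of the Jucys--Murphy element $\sum_{j<n}\tau_{jn}$ are the contents (column index minus row index) of the removable boxes of its diagram \cite{OV}.
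\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:rho}]
Write $\G=\mathcal E\oplus\mathcal H$, where $\mathcal E$ is the sum of the isotypic components of types $V_0$ and $V_1$, and $\mathcal H$ is the sum of the others. This decomposition is classical in value theory \cite{KW}.

\medskip\noindent\textit{Step 1: the space $\mathcal E$ is rigid.}
Let $1\leq k\leq n-1$. By (a), the span of the $u_T$ with $|T|=k$ contains $V_0$ and $V_1$ once each. The equivariant map sending the $i$-th basis vector of $\R^n=V_0\oplus V_1$ to $g_{k,i}$ is nonzero on both summands, because $\sum_ig_{k,i}\neq0$ and $g_{k,1}\neq g_{k,2}$. Hence the games $g_{k,i}$ and $u_{[n]}$ form a basis of $\mathcal E$, and $\dim\mathcal E=n(n-1)+1$. In each of these games, all players who are not dummies are symmetric. So every deviation on $\mathcal E$ vanishes on this basis.

\medskip\noindent\textit{Step 2: the spectrum on $\mathcal H$.}
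The removable boxes of $(n-s,s)$ have contents among $n-s-1$ and $s-2$. All the $\Lambda_i$ are conjugate to $\Lambda_n=(n-1)I-\sum_{j<n}\tau_{jn}$. By (b), their eigenvalues on $V_s$ are among $s$ and $n+1-s$. On $\mathcal H$ only the types $2\leq s\leq n/2$ occur, so these eigenvalues lie in $\{2,\dots,n-1\}$.

The operator $K$ is self-adjoint on $\mathcal H^n$, and by Lemma \ref{lem:invariant} it preserves the subspace of balanced stars. Every balanced star in $\mathcal H^n$ is therefore a sum of at most $n-2$ balanced stars in $\mathcal H^n$ that are eigenvectors of $K$, with eigenvalues in $\{2,\dots,n-1\}$. By Lemma \ref{lem:eigen}, all its entries lie in one rigid space of dimension at most $(n-2)\binom n2$.

\medskip\noindent\textit{Step 3: conclusion.}
The orthogonal projection $\F\to\mathcal H$ commutes with permutations, so it maps balanced stars to balanced stars. By Lemma \ref{lem:stars}, the $\mathcal H$-component of each output $v^k$ is the sum of one entry from each of two balanced stars in $\mathcal H^n$. By Step 2, it lies in a rigid space of dimension at most $2(n-2)\binom n2=n(n-1)(n-2)$. The sum of these $m$ spaces and $\mathcal E$ is rigid, contains $W(v)$, and has dimension at most $m\,n(n-1)(n-2)+n(n-1)+1$.
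\end{proof}

\end{document}
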